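\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\newcommand{\heading}[1]{\vspace{1em}\begin{center}{\bf #1}\end{center}\vspace{.3em}}
\newcommand{\fS}{\hat f_S}
\newcommand{\fSN}{\hat f_{S,N}}
\newcommand{\fR}{\hat f_{S,N}^R}
\begin{document}

\begin{center}
{\large A SHORT PROOF OF THE BIAS AND VARIANCE FORMULAE\\
FOR A TWICE CORRECTED KERNEL DENSITY ESTIMATOR}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1em}

{\footnotesize {\it SUMMARY.}
Jones, Signorini and Hjort (1999) apply two multiplicative kernel corrections
to a parametric density fit, and argue formally that the result has bias of
order $h^4$ and variance of order $(nh)^{-1}$. We prove their formulae for the
exact moments, using one elementary moment bound and one identity applied
twice. We assume a symmetric kernel that is positive at zero and has at most
Gaussian tails, smooth log-densities, and a parametric fit of bounded range
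that is root-$n$ consistent in all moments. For the renormalised estimator we
also assume that the data have all moments and that the bandwidth lies between
two powers of $n$. An example shows that the renormalised formulae are false
without some tail condition.

\vspace{.5em}\noindent
{\it AMS subject classification}: 62G07, 62G20.\\
{\it Key words and phrases.} Higher order bias; parametric start;
renormalisation; von Mises expansion.}

\heading{1. \quad Introduction}

A rough density estimate can be improved by multiplying it by a kernel estimate
of its ratio to the truth. Let $X_1,\dots,X_n$ be independent with density $f$,
let $K$ be a kernel and $h$ a bandwidth, and put $K_h(u)=h^{-1}K(u/h)$. The
corrected version of a function $g$ is
\[
Tg(x)=g(x)\,n^{-1}\sum_{i=1}^n \frac{K_h(x-X_i)}{g(X_i)}. \tag{1.1}
\]
Thus $T1$ is the ordinary kernel estimator, and $T^21$ is the higher order bias
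estimator of Jones, Linton and Nielsen (1995). Hjort and Glad (1995) start
instead from a parametric fit $\hat g=f(\cdot;\hat\theta)$ and use
$\fS=T\hat g$. Jones, Signorini and Hjort (1999), henceforth JSH, correct this
once more, obtaining
\[
\fSN=T\fS,\qquad \fR=\fSN/I,\qquad I=\int\fSN(z)\,dz. \tag{1.2}
\]

The main result of JSH gives the asymptotic bias and variance of these two
estimators. Their derivation is formal. The bias is found by substituting the
mean of the pilot $\fS$ for the pilot itself. For the effect of $\hat\theta$
they refer to Section 3 of Hjort and Glad (1995), which uses a second order
Taylor expansion and an influence function representation. For the variance
they refer to a calculation parallel to pp.~337--338 of Jones, Linton and
Nielsen (1995). The renormalised formulae are stated without proof.

The difficulty is that the random pilot sits in a denominator, evaluated at the
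data from which it was built. Igarashi and Kakizawa (2018), who treat the
Jones, Linton and Nielsen correction for asymmetric kernels, stress that its
variance calls for four terms from the law of total variance. In the regression
analogue, Hengartner, Matzner-L{\o}ber, Rouvi\`ere and Burr (2009) appeal to
uniform convergence of the pilot, and take moments after altering the remainder
on an event of small probability.

A shorter route is available. Each observation contributes to the pilot at its
own position, so that
\[
\fS(X_i)\ge K(0)/(nh). \tag{1.3}
\]
If $\delta$ is the relative fluctuation of the pilot, this says that
$1/(1+\delta)$ is at most of order $nh$, while $\delta^2$ is of order
$(nh)^{-1}$. The identity
\[
\frac1{1+\delta}=1-\delta+\frac{\delta^2}{1+\delta} \tag{1.4}
\]
therefore shows that $1/(1+\delta)$ is of order one. Used again, it linearises
$1/(1+\delta)$ with error of order $(nh)^{-1}$, in every moment. Bias and
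variance are then read from a single expansion. No covariance terms, uniform
convergence or expansion of $\hat\theta$ are needed.

The formulae are those of JSH, and several ingredients are borrowed. Expanding
the pilot about its mean is the usual first step, as in Jones, Linton and
Nielsen (1995) and Hengartner {\it et al.}\ (2009). Hjort and Glad (1995)
observed that the error in $\hat\theta$ is damped because only nearby
observations matter. Our lemma is a local form of a bound of von Mises (1947);
see Serfling (1980, Section 6.3). What is offered here is the joint use of
(1.3) and (1.4), and the complete proof to which it leads.

Section 2 states and proves the theorem. Section 3 discusses its conditions,
which we must supply since JSH give no full list. Section 4 concludes.

\heading{2. \quad Method and Theoretical Results}

Throughout, $n\to\infty$, $h\to0$ and $nh\to\infty$. The positive constants
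$C$ and $c$ may change from line to line, and $\|A\|_p=(E|A|^p)^{1/p}$ for
$p\ge1$. Let $f_0=f(\cdot;\theta_0)$ be the target of the fit $\hat g$. The
conditions are these.

\begin{itemize}
\item[(A)] $K$ is a symmetric probability density, $K(0)>0$ and
$K(u)\le Ce^{-cu^2}$.
\item[(B)] $f$ is bounded, $f$ and $f_0$ are positive, and $\log f$ and
$\log f_0$ have bounded continuous derivatives of orders two, three and four.
\item[(C)] With $\tau=\log(\hat g/f_0)$, the variable
$\eta=|\tau'(0)|+\sup|\tau''|$ satisfies $\eta\le C$ and
$\|\eta\|_p=O(n^{-1/2})$ for every $p$.
\item[(D)] (For $\fR$ only.) $f$ has finite moments of all orders, and
$n^{a-1}\le h\le n^{-a}$ for some $a>0$.
\end{itemize}
Put $r=f/f_0$, $s_2=\int u^2K(u)\,du$ and $b=-\frac14s_2^2\,f\,(r''/r)''$.

\medskip
{\sc Theorem.} {\it Fix $x$.

{\rm(i)} Under {\rm(A)--(C)},
\begin{align}
E\{\fSN(x)\}-f(x)&=h^4b(x)+o(h^4)+O\{(nh)^{-1}\}, \tag{2.1}\\
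V\{\fSN(x)\}&\sim(nh)^{-1}f(x)\int(2K-K*K)^2. \tag{2.2}
\end{align}

{\rm(ii)} Under {\rm(A)--(D)}, $\fR(x)$ also satisfies {\rm(2.2)} and, for
every $\alpha>0$,
\[
E\{\fR(x)\}-f(x)=h^4\Big\{b(x)-f(x)\int b\Big\}+o(h^4)+O\{(nh)^{\alpha-1}\}.
\tag{2.3}
\]

{\rm(iii)} Under the respective conditions, each estimator has mean squared
error $O(n^{-8/9})$ when $h\asymp n^{-1/9}$. If $f=f_0$, its mean squared error
is asymptotic to {\rm(2.2)} for every permitted bandwidth.}

\medskip
One convention lets us treat all $x$ together, as we must for $I$. Call a
non-random function of $x,u,v,\dots$ {\it tame} if, for large $n$, its modulus
is at most $C(1+Q)^Ce^{ChQ}$, where $Q=x^2+u^2+v^2+\cdots$. Write $A\lesssim B$
if $|A|$ is at most a tame multiple of $B$. Sums and products of tame functions
are tame. A Gaussian weight $e^{-cv^2}$ absorbs the dependence of a tame factor
on $v$, at the cost of reducing $c$, and this justifies each use of dominated
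convergence below.

By (B) and (C), the logarithmic derivatives of $f$, $f_0$ and $\hat g$ grow at
most linearly. Hence
\[
g(x+hu)/g(x+hv)\lesssim1\quad\mbox{for } g=f,\ f_0,\ r,\ \hat g.
\]
Also $r^{(j)}/r$ is tame for $j\le4$. For fixed $x$ and compactly supported
$K$, ``tame'' may simply be read as ``bounded''.

\medskip
{\it The population version.} Replace $\hat g$ by $f_0$, and each average in
(1.1) by its expectation. The pilot becomes $fq$ and the estimator becomes
$f_h$, where
\[
q=(K_h*r)/r,\qquad f_h=fq\,\{K_h*(1/q)\}.
\]
Taylor's formula and the symmetry of $K$ give $K_h*\phi=\phi+h^2\Lambda\phi$,
with
\[
\Lambda\phi(x)=\int\!\!\int_0^1(1-t)u^2K(u)\,\phi''(x+thu)\,dt\,du .
\]
So $q=1+h^2\rho$, where $\rho=\Lambda r/r$. Since $1/q=1-h^2\rho/q$ and
$\Lambda1=0$, we have exactly
\[
f_h=f-h^4fq\,\Lambda(\rho/q).
\]
Now $\rho,\rho',\rho''$ are tame, and converge locally uniformly to
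$\frac12s_2r''/r$ and its first two derivatives. By Jensen's inequality,
$1/q(x)\le\int K(u)\,r(x)/r(x+hu)\,du$ is tame too. Therefore
\[
h^{-4}(f_h-f)\to b\ \mbox{ pointwise},\qquad h^{-4}(f_h-f)\lesssim f. \tag{2.4}
\]
If $f=f_0$, then $q=1$ and $f_h=f$.

\medskip
{\it A moment bound.} Put $m=nhf(x)\le Cn$ and $U_i=(X_i-x)/h$. Let $\mu$ be
the random measure with mass $1/\{nhf(X_i)\}$ at each $U_i$. Its mean is
Lebesgue measure, so $\nu(du)=\mu(du)-du$ is centred. Until we come to
renormalisation, assume $m\ge1$; for fixed $x$ this holds for large $n$.

\medskip
{\sc Lemma.} {\it If $\phi$ is non-random and
$\phi\lesssim\exp\{-c(v_1^2+\dots+v_j^2)\}$, then for every $p$}
\[
\Big\|\int\phi(v_1,\dots,v_j)\,\nu(dv_1)\cdots\nu(dv_j)\Big\|_p\lesssim m^{-j/2}.
\]

{\sc Proof.} An even power of the integral is an integral of the same kind, so
it is enough to bound the mean. Write $\nu=\sum\nu_i$, where $\nu_i$ is the
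$i$th point mass less $du/n$. The $\nu_i$ are independent and centred, and for
each integer $t\ge1$
\[
nE\Big(\int e^{-cv^2}\,|\nu_i|(dv)\Big)^t
\le C\int\frac{e^{-cv^2}\,dv}{\{nhf(x+hv)\}^{t-1}}+Cn^{1-t}\lesssim m^{1-t}.
\]
Expand the product of the $\nu$'s. A term in which some index occurs just once
has mean zero. Every other term has $l\le j/2$ distinct indices, with
multiplicities $t_1+\dots+t_l=j$. The terms of each such pattern contribute in
total $\lesssim\prod_i m^{1-t_i}=m^{l-j}\le m^{-j/2}$. \hfill$\Box$

\medskip
For a random variable, write $A=O_*(\epsilon)$ if $\|A\|_p\lesssim\epsilon$ for
every $p$. For a random function $A(u)$, write $A=O_*(\epsilon)$ if
$\int|A/\epsilon|^jK\,d\mu=O_*(1)$ for every integer $j\ge1$; then
$\int|A|K\,d\mu=O_*(\epsilon)$. These orders add and multiply as usual, since
$|AB|\le A^2+B^2$. By the lemma, tame functions are $O_*(1)$. By the
Cauchy--Schwarz inequality, a variable then keeps its order when regarded as a
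constant function. Finally, for non-random $\phi\lesssim K(u-v)$,
\[
\int\phi(u,v)\,\nu(dv)=O_*(m^{-1/2}), \tag{2.5}
\]
both at $u=0$ and as a function of $u$. Indeed, the integral of its $2j$th
power against $K(u)\{du+\nu(du)\}$ is the sum of a $2j$-fold and a
$(2j+1)$-fold integral, to both of which the lemma applies.

\medskip
{\it Linearisation.} Define the relative fluctuation of the pilot by
$1+\delta(u)=(\fS/fq)(x+hu)$. Two applications of (1.1) give
\begin{align}
1+\delta(u)&=\int k(u,v)\,e^{\tau(x+hu)-\tau(x+hv)}\,\mu(dv), \tag{2.6}\\
\frac{\fSN(x)}{f(x)}&=\{1+\delta(0)\}\int\frac{w(u)}{1+\delta(u)}\,\mu(du),
\tag{2.7}
\end{align}
where
\[
k(u,v)=\frac{K(u-v)\,r(x+hv)}{(K_h*r)(x+hu)}\lesssim K(u-v),\qquad
w(u)=\frac{K(u)\,q(x)}{q(x+hu)}\lesssim K(u).
\]
Note that $\int k(u,v)\,dv=1$ and $\int w=f_h(x)/f(x)$. Also
$\int(u-v)k(u,v)\,dv\lesssim h$, because $K$ is symmetric and
$r(x+hv)/r(x+hu)-1\lesssim h$.

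By (C), the exponential in (2.6) differs from $1+h\tau'(x)(u-v)$ by
$\lesssim h^2\eta$, and $\tau'(x)\lesssim\eta=O_*(n^{-1/2})$. Put
$\xi(u)=\int k(u,v)\,\nu(dv)$ and $\gamma=m^{-1}+h^2n^{-1/2}\le Cm^{-1/2}$.
Then (2.5) gives, both at $u=0$ and as a function of $u$,
\[
\delta=\xi+h\tau'(x)\,O_*(h+m^{-1/2})+O_*(h^2n^{-1/2})
=\xi+O_*(\gamma)=O_*(m^{-1/2}).
\]

Now comes the main step. At the atoms of $\mu$, (1.3) gives
$0<1/(1+\delta)\lesssim m$, so $1/(1+\delta)=O_*(m)$. Inserting this on the
right of (1.4) gives $1/(1+\delta)=O_*(1)$. Inserting that in turn gives
\[
1/(1+\delta)=1-\xi+O_*(\gamma).
\]
Substitute in (2.7) and write $\mu(du)=du+\nu(du)$. The terms of degree two or
more in $\nu$ are $O_*(m^{-1})$ by the lemma. The terms of degree one add up to
$\int L\,d\nu$, where
\[
L(v)=w(v)+\int w(u)\{k(0,v)-k(u,v)\}\,du\lesssim e^{-cv^2}.
\]
We have proved that
\[
\fSN(x)=f_h(x)+Z(x)+R(x),\qquad
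\|R(x)\|_p\lesssim(nh)^{-1}+f(x)h^2n^{-1/2}, \tag{2.8}
\]
where $Z(x)=f(x)\int L\,d\nu$ is the centred average of the independent
variables
\[
\zeta_i(x)=\frac{L(U_i)f(x)}{hf(X_i)}\lesssim h^{-1}e^{-cU_i^2}.
\]

Fix $x$. Taking means in (2.8) gives (2.1), by (2.4) and
$2h^2n^{-1/2}\le h^5+(nh)^{-1}$. Since $w\to K$ and $k(u,v)\to K(u-v)$, we have
$L\to2K-K*K$ pointwise. Hence
\[
V\{Z(x)\}=\frac1{nh}\int\frac{L(v)^2f(x)^2}{f(x+hv)}\,dv+O(n^{-1})
\sim\frac{f(x)}{nh}\int(2K-K*K)^2 .
\]
As $\|R(x)\|_2=o\{(nh)^{-1/2}\}$, (2.2) follows. This proves (i).

\medskip
{\it Renormalisation.} Assume (D). We find $I$ by integrating (2.8), after
disposing of small values of $I$, large values of $|x|$ and small values of
$m$.

First, $I=n^{-1}\sum(K_h*\fS)(X_i)/\fS(X_i)$. Choose $i$ to minimise
$\hat g(X_i)$, so that $\fS(X_i)\le C/h$. Since $(\log\hat g)''\ge-C$, we have
$\hat g(y+z)+\hat g(y-z)\ge2\hat g(y)e^{-Cz^2}$, and therefore
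\[
(K_h*\fS)(X_i)\ge\frac1{nh}\int K(t)^2\,\frac{\hat g(X_i+ht)}{\hat g(X_i)}\,dt
\ge\frac c{nh}. \tag{2.9}
\]
Thus $I\ge cn^{-2}$, and $\|\fR(x)\|_p=O(n^2)$ for fixed $x$. We may
consequently ignore any event whose probability is {\it negligible}, meaning
$O(n^{-j})$ for every $j$.

Second, let $J=[-h^{-1/2},h^{-1/2}]$. By (D) and Markov's inequality, all
$|X_i|\le\frac12h^{-1/2}$ except with negligible probability. Then, for
$x\notin J$, (1.3) gives
\[
\fSN(x)\le Cn\fS(x)\le Cnh^{-1}\exp(Cx^2-cx^2/h^2),
\]
whose integral outside $J$ is negligible. On $J$, each tame function of $x$ is
bounded by a fixed polynomial. By (D) and H\"older's inequality, $f^{1/p}$ times
any polynomial is integrable.

Third, when $m<1$, define $Z$ and $R$ as before and put $M=\sum e^{-cU_i^2}$
with $c$ small. Then $\fS(x)\lesssim M/(nh)$, and by (1.3)
$\fSN(x)\le CM\fS(x)$. So $nhR(x)\lesssim M^2+M+m$. The terms of $M$ are
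independent and lie in $[0,1]$, and $EM\lesssim m$, so
$EM^j\le C\sum_{l=1}^j(EM)^l\lesssim m$. Together with (2.8), this shows that
for all $x$
\[
\|R(x)\|_p\lesssim f(x)^{1/p}(nh)^{1/p-1}+f(x)h^2n^{-1/2}.
\]

Take $0<\alpha<\frac12$ and put $\beta=(nh)^{\alpha-1}+h^2n^{-1/2}$. By
Minkowski's inequality, $\|\int_JR\|_p=O(\beta)$ for $p\ge1/\alpha$, and hence
for all $p$. Next, $Y=\int_JZ$ is the centred average of the independent
variables $\int_J\zeta_i$, which are bounded by a fixed polynomial in $X_i$.
Expanding even powers as in the lemma gives $\|Y\|_p=O(n^{-1/2})$. Lastly, by
(2.4) and dominated convergence,
\[
\kappa=\int_Jf_h=1+h^4\int b+o(h^4).
\]
So $I=\kappa+Y+O_*(\beta)$, apart from a negligible event. By (D) and Markov's
inequality, $P(I<\frac12)$ is negligible too. For fixed $x$, apply (1.4) with
$1+\delta=I/\kappa$ and multiply by (2.8):
\[
\fR(x)=\frac{f_h(x)+Z(x)}{\kappa}-\frac{f_h(x)\,Y}{\kappa^2}+O_*(\beta).
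\tag{2.10}
\]
Taking means gives (2.3). The variance is as in (2.2), because $n^{-1/2}$ and
$\beta$ are both $o\{(nh)^{-1/2}\}$. This proves (ii).

The first claim of (iii) follows by adding squared bias and variance. If
$f=f_0$, then $f_h=f$ and $\kappa-1$ is negligible, so (2.8) and (2.10) leave
a bias of $o\{(nh)^{-1/2}\}$. This completes the proof. \hfill$\Box$

\heading{3. \quad Scope of the Conditions}

Condition (A) admits the Gaussian, uniform, Epanechnikov and biweight kernels.
Some condition at the origin is needed: if $K$ has compact support and
$K(0)=0$, an isolated observation makes $\fSN$ undefined. Condition (B) admits
the logistic and Student densities. It also admits all finite normal mixtures,
and so all the test densities of JSH, because one component dominates
exponentially in each tail. The proof allows $\hat g=f_0=1$, so it covers the
estimator of Jones, Linton and Nielsen as well.

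For a normal start, (C) holds if $f$ has all moments and the sample mean and
standard deviation are clipped to a compact rectangle in
$\mathbb R\times(0,\infty)$ containing their limits. If we know only that
$\eta=O_P(n^{-1/2})$, replace $\hat g$ by $f_0$ whenever $\eta>Bn^{-1/2}$. Then
(C) holds, and for large $B$ the estimator is changed with arbitrarily small
probability. So for any such fit, (2.8) and (2.10) hold with remainders of the
same order in probability.

Part (i) needs only local smoothness of $f$. Suppose that $K$ has compact
support. Then the proof involves only points within $O(h)$ of $x$. It applies
unchanged if $f$ and $f_0$ are merely positive and four times continuously
differentiable near $x$, with $\eta$ the supremum of $|\tau'|+|\tau''|$ there.

For any kernel satisfying (A), the same local condition on $f$ suffices if
$h^2\log n\to0$, with the conditions on $f_0$ and $\hat g$ as in Section 2. To
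see this, take $d$ small and a density $f^*$ that satisfies (B) and equals $f$
on $[x-2d,x+2d]$. Redraw each observation outside this interval from $f^*$,
conditioned to lie outside it. Keep $\hat g$ as it was; the proof never uses
how $\hat g$ depends on the sample. By (A), $\fS$ changes by at most
$e^{-c/h^2}$ on $[x-d,x+d]$. By (1.3), $\fSN(x)$ then changes by at most
$n^Ce^{-c/h^2}$, which is negligible.

Part (ii), in contrast, is false without a tail condition. Let $K$ be uniform
on $[-1,1]$, let $\hat g=f_0$ be standard normal, let $f$ be Student's density
with five degrees of freedom, and take $h=n^{-1/9}$. Then (A)--(C) hold. The
largest observation $X_{(n)}$ and its distance from the next are both of exact
order $n^{1/5}$ in probability. So, with probability tending to one,
$\fS(X_{(n)})=K(0)/(nh)$, and the first inequality in (2.9) gives
\[
I\ge cn^{-1}\exp(hX_{(n)}/2).
\]
The right side tends to infinity in probability, and so $\fR(x)$ tends to zero
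in probability. The renormalised estimator is not even consistent.

\heading{4. \quad Conclusions}

Under (A)--(C), the bias and variance formulae of JSH hold for the exact
moments of $\fSN$, for every bandwidth with $h\to0$ and $nh\to\infty$. With (D)
added, so do their formulae for $\fR$. All of them come from the one expansion
(2.8), and the pilot needs no trimming, since (1.3) already protects the
denominator.

We do not claim that the conditions are the weakest possible. In particular,
(ii) is not proved for densities that vanish somewhere. Nor does the theorem
address data-based bandwidths, or the modest finite-sample gains that JSH
report.

\heading{References}

{\footnotesize
\begin{description}
\item {\sc Hengartner, N., Matzner-L{\o}ber, E., Rouvi\`ere, L. and Burr, T.}
(2009). Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128.
\item {\sc Hjort, N.L. and Glad, I.K.} (1995). Nonparametric density estimation
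with a parametric start. {\it Ann. Statist.} {\bf 23}, 882--904.
arXiv:2605.01118.
\item {\sc Igarashi, G. and Kakizawa, Y.} (2018). Multiplicative bias
correction for asymmetric kernel density estimators revisited. Discussion Paper
1355, Department of Policy and Planning Sciences, University of Tsukuba.
\item {\sc Jones, M.C., Linton, O. and Nielsen, J.P.} (1995). A simple bias
reduction method for density estimation. {\it Biometrika} {\bf 82}, 327--338.
\item {\sc Jones, M.C., Signorini, D.F. and Hjort, N.L.} (1999). On
multiplicative bias correction in kernel density estimation.
{\it Sankhy\=a} A {\bf 61}. arXiv:2605.30071.
\item {\sc Serfling, R.J.} (1980). {\it Approximation Theorems of Mathematical
Statistics}. Wiley, New York.
\item {\sc von Mises, R.} (1947). On the asymptotic distribution of
differentiable statistical functions. {\it Ann. Math. Statist.} {\bf 18},
309--348.
\end{description}}

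\end{document}
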